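# Safe Equilibria Are Typical: Sharp Existence Rates for Random General-Sum Games with Arbitrary State-Wise Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

State-wise safety requires every unsafe joint action to have probability zero. When agents have different rewards, this requirement can leave a game without a Nash equilibrium. We ask how often that happens when the constraint is chosen adversarially and the rewards are random. For any number of agents and any set of $n$ safe joint actions, independent Gaussian rewards admit a safe equilibrium with probability at least $1-\exp(-c\sqrt{\log n})$, where $c>0$ is an absolute constant. At most two agents need to randomize, each between two actions. The rate is optimal up to the value of $c$, even if all mixed equilibria are allowed. We also show that the classical probability $1-1/e$ of a pure equilibrium is a lower bound for every constraint.

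## 1 Introduction

Safe multi-agent reinforcement learning (MARL) increasingly asks for safety at every step. MAS³AC (Anonymous) combines this requirement with a separate reward for each agent, and aims to converge to a feasible local Nash equilibrium. At a given state, its barrier certificates select a set of joint actions, and each agent maximizes its own critic within that set.

This stage problem need not have a solution. Suppose two robots each choose one of three cells, and sharing a cell is unsafe. The six safe joint actions form a cycle of unilateral moves, and the robots cannot both randomize safely. If every move in one direction around the cycle is profitable, there is no equilibrium. For random rewards this has probability $1/32$.

A learned certificate can select a set of any shape. We therefore ask how likely non-existence can be for the *worst* set of a given size.

**Contributions**:

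- We prove that every constraint admits a pure safe equilibrium with probability at least $1-1/e$.
- We show that, for Gaussian rewards, the worst probability of non-existence over constraints with at least $n$ safe joint actions is $\exp(-\Theta(\sqrt{\log n}))$. The constants do not depend on the number of agents.
- We show that this probability need not vanish under heavy-tailed rewards or action-dependent transitions.

## 2 Related Work

**Equilibria under constraints**: Rosen (1965) proves existence for jointly convex shared constraints. Jordan & Kamgarpour (2025) allow playerwise concave constraints under a qualification that fails when the permitted violation probability is zero. Li & Azizan (2024) treat state-wise constraints with a common reward. McMahan (2024) formulates equilibria under probability-one constraints and computes their correlated versions.

**Random games**: In large unconstrained games, the probability of a pure equilibrium tends to $1-1/e$ (Goldberg et al., 1968; Dresher, 1970). The closest work is Bárány et al. (2007). They show that a Gaussian $m\times m$ game has an equilibrium with supports of size at most two with probability $1-O(1/\log m)$. We use their description of equilibria by convex hulls. In their setting, Proposition 1 improves the failure bound to $m^{-c}$.

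**Counting and dependence**: The product bound in Theorem 1 uses the extremal case of the local lemma, where dependent events are disjoint (Shearer, 1985; Guo et al., 2019). Our counting uses the entropy inequality of Han (1978), and conditionally independent copies as in Szegedy (2014).

**Challenges**: The random-game results above concern product sets, where all supports of a given size are alike. An arbitrary safe set has no such symmetry, and it may contain no $2\times2$ subgame. The available deviations also change with the support. We show that either pure equilibria are abundant, or the set has enough structure to locate an equilibrium.

## 3 Problem Formulation and Preliminaries

**The game at a state**: Agents $1,\dots,N$ have finite action sets $\mathcal U^i$. A nonempty set $S\subseteq\prod_i\mathcal U^i$ lists the joint actions that keep the system in its safe region. Agent $i$ has reward $r^i:S\to\mathbb R$. We write $n=|S|$ and $L=\sqrt{\log n}$, with natural logarithms.

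**Definition 1** *A product distribution is safe if its support lies in $S$. It is a safe equilibrium if, in addition, no agent gains by a unilateral change that leaves it safe.*

An agent's safe deviations form a convex set, on which its reward is linear. Local and global equilibria therefore coincide.

**Geometry of the safe set**: A *line* of agent $i$ is a maximal subset of $S$ whose points differ only in coordinate $i$. Let $\ell_i(v)$ be the size of the line through $v$. Two distinct points on a line are *adjacent* and form an *edge* of that agent. A *square* is a product $Q=\prod_kQ_k\subseteq S$ with two factors of size two and all others singletons. For an edge or square $B$, let $d_k(B)$ count the actions of agent $k$ that are safe against all of $B_{-k}$.

**Definition 2** *A safe equilibrium is simple if its support is a point or a square. The weights of $S$ are*
$$w(v)=\prod_i\frac1{\ell_i(v)},\qquad W(v)=\log\frac1{w(v)},\qquad \mu(S)=\sum_{v\in S}w(v).$$

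These weights make sense for any nonempty subset of a finite product. We abbreviate $\mu=\mu(S)$.

**Problem 1 (Typical Existence under State-Wise Safety)** *Fix $S$ and draw all rewards $r^i(v)$ independently from one distribution. How large can the probability of having no safe equilibrium be?*

Rewards are standard Gaussian unless stated otherwise.

## 4 Methodology

### 4.1 Pure equilibria via entropy

**Theorem 1** *For every $S$ and every atomless reward distribution, the probability of having no pure safe equilibrium is at most $e^{-\mu}\le 1/e$.*

Appendix B contains the proof. Large unconstrained games show that $1/e$ cannot be lowered.

### 4.2 Simple equilibria via convex hulls

**Theorem 2** *There are absolute constants $c,C>0$ such that, for every $n\ge2$:*

1. *Every $S$ of size $n$ has a simple safe equilibrium with probability at least $1-\exp(-c\sqrt{\log n})$.*
2. *Some two-agent $S$ of size at least $n$ has no safe equilibrium with probability at least $\exp(-C\sqrt{\log n})$.*

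Theorem 1 handles sets with large $\mu$. The next three propositions cover the remaining sets. In each, $n$ is sufficiently large, and *failure* means that no simple safe equilibrium exists.

**Proposition 1** *For every $\delta\in(0,1)$ there is $c>0$ such that failure has probability at most $n^{-c}$ whenever $\mu\le L$ and all lines have at most $n^{1-\delta}$ points.*

Appendix A fixes an absolute constant $\eta>0$. Call an edge $e$ of agent $j$ *wide* if $d_k(e)\ge n^{1-\eta}$ for some $k\ne j$.

**Proposition 2** *If $S$ has a wide edge, failure has probability at most $e^{-cL}$, for an absolute $c>0$.*

**Proposition 3** *Let $\delta=\eta/80$ and $c_0=\sqrt\delta/6$. If $\mu\le c_0L$, no edge is wide, and some line has at least $n^{1-\delta}$ points, then failure has probability at most $n^{-\delta/2}$.*

These are proved in Appendices C–E. Together with Theorem 1 for $\mu>c_0L$, they give Theorem 2(1) for large $n$. The bound $1/e$ covers the other values of $n$ after decreasing $c$. Part (2) is proved in Section 5.

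**Corollary 1** *Consider a finite discounted Markov game with independent standard Gaussian rewards and safe action set $S(x)$ at each safe state $x$. Suppose all actions in $S(x)$ induce the same transition law. With probability at least $1-\sum_x\exp(-c\sqrt{\log|S(x)|})$, some stationary policy is a safe equilibrium from every safe state.*

Indeed, safe deviations do not change the law of the states, so Theorem 2 applies at each state separately.

## 5 Examples

**The rate is attained**: Agent 1 chooses a row $s\in\mathbb Z_3$. Agent 2 chooses a column from disjoint classes $K_0,K_1,K_2$, each of size $m$. Row $s$ is unsafe exactly with $K_s$. Suppose that, for every $s$:

(a) the best safe column against row $s+1$ lies in $K_s$;

(b) agent 1 strictly prefers $s+2$ to $s+1$ on every column that is best within $K_s$ against some mixture of these two rows, including the pure mixtures.

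Then no safe equilibrium exists. A support of three rows leaves no safe column. Two rows are excluded by (b), and one row by (a) and (b).

Condition (a) has probability $1/8$. Plot each column of $K_s$ by its two rewards for agent 2, and let $V$ be the total number of vertices of the three convex hulls. By (T1) in Appendix A, $\mathbb EV=O(\sqrt{\log m})$. With probability at least $1/16$, both (a) and $V\le16\,\mathbb EV$ hold. Given $r^2$, condition (b) has probability at least $2^{-V}$. Taking $m=n+1$ proves Theorem 2(2). ∎

**Heavy tails**: Use the same set with $\Pr(r>t)=1/\log t$ for $t\ge e$. With probability tending to one, agent 2's largest reward in each row and class exceeds twice its second largest. Only the six maximizing columns can then matter in (b). Non-existence has probability at least $2^{-9}-o(1)$.

**Action-dependent transitions**: Return to Gaussian rewards and fix a discount $\gamma\in(0,1)$. Add absorbing states $x_1,x_2$, where $S(x_k)$ is a line of $m$ actions of agent $k$. On $K_s$, send row $s+2$ to $x_1$ and row $s+1$ to $x_2$.

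With high probability, agent $k$ prefers $x_k$ by a margin of order $\sqrt{\log m}$. Differences between class maxima tend to zero in probability, so (a) holds for the action values. The hulls are only translated. Agent 1's reward differences on their vertices are $o(\sqrt{\log m})$ in probability, so (b) holds as well. With probability tending to one, no stationary policy is a safe equilibrium from every safe state.

## 6 Conclusion and Limitations

For independent Gaussian rewards, large safe sets rarely lack an equilibrium, and the worst rate is $\exp(-\Theta(\sqrt{\log n}))$.

The constants are not optimized. Rewards are independent of each other and of the constraint, and deviations must keep the whole system safe. The last example shows that the hypothesis on transitions in Corollary 1 cannot simply be removed. We make no claim about the convergence of learning algorithms.

## A Tools and Constants

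We use three published results.

**(T1)** The convex hull of $m\ge2$ independent standard Gaussian points in the plane has $\Theta(\sqrt{\log m})$ sides in expectation (Rényi & Sulanke, 1963). A segment counts as two sides.

**(T2)** If $(X_a,Y_a)$ are independent standard Gaussian pairs with common correlation $\rho\ge0$, then $\Pr(X\in A,\,Y\in B)\le[\Pr(X\in A)\Pr(Y\in B)]^{1/(1+\rho)}$. This is a form of hypercontractivity (Nelson, 1973).

**(T3)** Suppose each event $E_\alpha$ is independent of the family of its non-neighbors, and count $\alpha$ as its own neighbor. With $\lambda=\sum_\alpha\Pr(E_\alpha)$, Arratia et al. (1989) give
$$\Pr(\text{none occurs})\le e^{-\lambda}+\sum_{\alpha\sim\alpha'}\Pr(E_\alpha)\Pr(E_{\alpha'})+\sum_{\alpha\sim\alpha',\ \alpha\ne\alpha'}\Pr(E_\alpha\cap E_{\alpha'}).$$

For a standard Gaussian vector $X$ of dimension at most eight and $s,t\ge0$, we also use
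$$\Pr(\|X\|^2\ge s)\le C(1+s)^3e^{-s/2},\qquad \Pr(X_1\ge t)\ge \frac{c\,e^{-t^2/2}}{1+t}.\tag{1}$$

**Equilibria on a square**: Let agents $i,j$ randomize on $Q$. Plot the $d_i(Q)$ safe actions of $i$ by their rewards against the two actions of $j$. Both actions in $Q_i$ are best responses to $(p,1-p)$ exactly when they span a side of the hull with that outer normal. Thus $r^i$ determines the mixture of $j$, and conversely. Given these mixtures, the other agents $k$ are best responding independently, with probabilities $1/d_k(Q)$.

Call a mixture *central* if $p\in[1/3,2/3]$. Central normals form an arc of length $\omega>0$. The *score* of an action is its expected reward divided by the Euclidean norm of the opponents' distribution. It equals $\langle z,X\rangle$, where $z$ is a unit vector and $X$ is a vector of rewards. Against central mixtures, every nonzero entry of $z$ is at least $1/9$.

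Two such vectors with different supports have inner product in $[0,\rho]$, where $\rho=\sqrt{80/81}$. For them,
$$\langle z,X\rangle^2+\langle z',X\rangle^2\le(1+\rho)\|X\|^2.\tag{2}$$
Define $\theta\in(0,1)$ by $1+\theta=2/(1+\rho)$, and set $\eta=\theta/50$.

## B Counting Lemma and Proof for Theorem 1

Let $M_i$ be the largest size of a line of agent $i$. Call $i$ *active* if $M_i\ge2$. Let $U$ be uniform on $S$.

**Lemma 1**

*(a) $\sum_vW(v)\le n\log n$ and $\mu\ge1$.*

*(b) For $X\subsetneq S$, we have $\sum_{v\notin X}w(v)\ge2^{-|X|}$.*

*(c) For $n\ge3$, at most $8\mu\log n$ agents are active, and $\sum_i\log M_i\le C\mu\log(2\mu)\log n$.*

*(d) Let $U'$ be uniform on agent $i$'s line through $U$, and put $d_k(\{v\})=\ell_k(v)$. Then*
$$\mathbb E\sum_{k\ne i}\log\frac{\ell_k(U)}{d_k(\{U,U'\})}\le\log\mu.$$

**Proof.** (a) Since $H(U_k\mid U_{-k})=\mathbb E\log\ell_k(U)$, the chain rule and Jensen's inequality give
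$$0\le H(U)-\sum_kH(U_k\mid U_{-k})=\mathbb E\log(nw(U))\le\log\mu.\tag{3}$$

(b) Deleting one point at most doubles the weight of any other. Apply (a) to $S\setminus X$.

(c) Select each active agent independently with probability $p=\log2/\log n$, and divide its actions into two classes by fair coins. The classes partition $S$ into nonempty cells.

Dividing a line multiplies the expected reciprocal size of a given point's part by at most two. Also, $v$ lies on at most $W(v)/\log2$ lines of size at least two. Applying (a) to each cell and then Hölder's inequality, the expected number of cells is at most
$$\sum_vw(v)(1+p)^{W(v)/\log2}\le\sum_vw(v)^{1-1/\log n}\le e\mu.$$

Fix one edge for each active agent. It joins different cells with probability $p/2$. Those that do form a forest on the cells, because a cycle must change each class label an even number of times. Hence at most $2e\mu/p\le8\mu\log n$ agents are active.

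Next, apply (a) to each slice on which agent $i$'s action is fixed. This gives $\sum_vw(v)\ell_i(v)\ge M_i$. The points with $\ell_i(v)\ge M_i/(2\mu)$ therefore have weight at least $1/2$. If $M_i\ge4\mu^2$, it follows that $\sum_vw(v)\log\ell_i(v)\ge\frac14\log M_i$.

Since $\sum_vw(v)W(v)\le\mu\log(n/\mu)$, these agents contribute at most $4\mu\log n$ to $\sum_i\log M_i$. Every other active agent contributes at most $\log(4\mu^2)$.

(d) Given $U_{-k}$ and $U'_i$, the variable $U_k$ takes at most $d_k(\{U,U'\})$ values. Writing $U_{-ik}$ for the coordinates other than $i,k$, the $k$th summand is therefore at most
$$\begin{aligned}I(U_k;U'_i\mid U_{-k})&\le H(U'_i\mid U_{-ik})-H(U'_i\mid U_{-i})\\&=H(U_k\mid U_{-ik})-H(U_k\mid U_{-k}).\end{aligned}$$
Moreover, $\sum_{k\ne i}H(U_k\mid U_{-ik})\le H(U_{-i})=H(U)-H(U_i\mid U_{-i})$. Sum over $k$ and use (3). ∎

**Proof of Theorem 1.** Let $A_v$ be the event that $v$ is an equilibrium, so $\Pr(A_v)=w(v)$. Almost surely, $A_v$ excludes the events at adjacent points. It is independent of the family of events at the other points.

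For $T\subseteq S\setminus\{v\}$, let $B_T$ be the event that no point of $T$ is an equilibrium. Let $T'$ consist of the points of $T$ not adjacent to $v$. Then
$$\Pr(A_v\cap B_T)=w(v)\Pr(B_{T'})\ge w(v)\Pr(B_T).$$
Adding the points one at a time gives $\Pr(B_S)\le\prod_v(1-w(v))\le e^{-\mu}$. Finally, $\mu\ge1$ by Lemma 1(a). ∎

## C Proof for Proposition 1

Put $\epsilon=\theta\delta/20$. Constants may depend on $\delta$.

**Step 1: many edges are regular.** For an edge $e=\{v,v'\}$ of agent $i$, define
$$\sigma(e)=\frac{\log\ell_i(v)}{\ell_i(v)-1},\qquad J(e)=\sum_{k\ne i}\log\frac{\ell_k(v)\ell_k(v')}{d_k(e)^2}.$$
Every summand of $J(e)$ is nonnegative, and $\sum_{e\ni v}\sigma(e)=W(v)$. Call $e$ *regular* if $J(e)\le\epsilon\log n$. By Lemma 1(c,d),
$$\sum_v\sum_{e\ni v}\sigma(e)J(e)\le4n\log\mu\sum_i\log M_i=O(nL^3\log^2L).$$
Hence only a fraction $O(\log^2L/L)$ of the points have $\sigma$-mass above $\frac14\log n$ on irregular edges.

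Let $\Delta=\log(nw(U))$. Since $\mathbb E\Delta\ge0$ and $\mathbb Ee^\Delta=\mu$, we have $\mathbb E|\Delta|\le2\log(1+\mu)$. Define $G$ as the set of points satisfying
$$n^{-1-\epsilon}\le w(v)\le n^{-1+\epsilon},\qquad \sum_{\text{regular }e\ni v}\sigma(e)\ge\tfrac12\log n.$$
By Markov's inequality, its density is $g=1-O(\log^2L/L)$. Jensen's inequality on $G$ and its complement gives
$$0\le\mathbb E\Delta\le g\log\frac{w(G)}g+(1-g)\log\frac\mu{1-g}.$$
The last term is $o(1)$, so $w(G)\ge1/2$.

**Step 2: the events.** A *candidate* $\alpha$ consists of a point $v\in G$, a regular edge $e=\{v,v'\}$ of some agent $i$, and a square $Q\supset e$. Let $j$ be the other agent of $Q$. Set $m_j=d_j(e)$, and $m_k=\ell_k(v)$ for $k\ne j$. Then
$$d_k(Q)\le m_k\le n^{1-\delta},\qquad n^{1-2\epsilon}\le\prod_km_k\le n^{1+\epsilon}.\tag{4}$$

For this candidate alone, give agent $k$ another $m_k-d_k(Q)$ available actions, with fresh Gaussian rewards. Let $E_\alpha$ be the event that $Q$ supports an equilibrium with central mixtures, even against these extra actions. It implies a simple safe equilibrium of the original game.

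Put $q(\alpha)=\prod_km_k^{-|Q_k|}$. By Appendix A, (T1) and rotational symmetry,
$$\Pr(E_\alpha)=\Theta\Big(q(\alpha)\sqrt{\log m_i\log m_j}\Big).$$
For fixed $v,e,j$ there are $d_j(e)-1$ candidates, each with $q(\alpha)\ge w(v)/(\ell_i(v)d_j(e))$. Regularity gives
$$\sum_{j\ne i}\sqrt{\log d_j(e)}\ge\Big(\sum_{j\ne i}\log d_j(e)\Big)^{1/2}\ge\sqrt{\delta-2\epsilon}\,L.$$
As $L\ge\sqrt{\log\ell_i(v)}$, the probabilities for fixed $v,e$ sum to at least $c\,w(v)\sigma(e)$. By Step 1, their total is at least $c\log n$.

Each square belongs to at most eight candidates. Keep only its most likely one. We still have $\lambda\ge c\log n$.

**Step 3: candidates are spread out.** For every point $u$ and every edge $f$ of an agent $k$, we claim
$$\sum_{\alpha:\,u\in Q}q(\alpha)\le n^{-1+4\epsilon},\qquad \sum_{\alpha:\,f\subset Q}q(\alpha)m_k\le n^{-1+4\epsilon}.\tag{5}$$

By (4), $q(\alpha)\le n^{-1+2\epsilon}/(m_im_j)$. Lemma 1(c) leaves $n^{o(1)}$ choices of $(i,j)$. Fix these, and fix the position of $u$ or $f$ in the square.

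- If $u$ is $v$ or $v'$, there are fewer than $m_i$ choices of $e$, each with fewer than $m_j$ completions. Thus $\sum1/(m_im_j)\le1$.
- If $u$ is the neighbor of $v$ in direction $j$, there are at most $\ell_j(u)$ choices of $v$, each with fewer than $m_i$ choices of $v'$. Regularity gives $m_j\ge n^{-\epsilon}\ell_j(u)$, so the sum is at most $n^\epsilon$. The neighbor of $v'$ is treated in the same way.
- An edge in direction $i$ determines $m_j$ and has fewer than $m_j$ completions. An edge in direction $j$, together with its position, determines $m_i$ and has fewer than $m_i$ completions.

This proves (5). In particular, $\sum_\alpha q(\alpha)\le n^{4\epsilon}$.

**Step 4: pairs of events.** Take candidates with distinct squares $Q,Q'$. At most one agent $k_0$ has $Q_{-k_0}=Q'_{-k_0}$. If none does, choose $k_0$ arbitrarily. We claim
$$\Pr(E_\alpha\cap E_{\alpha'})\le n^{-9}+n^{o(1)}q(\alpha)q(\alpha')\,\Gamma,\tag{6}$$
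where $\Gamma=1$ for disjoint squares, and otherwise
$$\Gamma=\prod_k(m_km'_k)^{|Q_k\cap Q'_k|/2}\prod_{k\ne k_0}(m_km'_k)^{-\theta/2}.$$

Call an agent *special* if it randomizes in either square. For disjoint squares, also include every agent with a line meeting both. Two distinct points share at most one line, so there are at most twenty special agents.

Condition on the special agents' rewards, which determine all the mixtures. The other agents are then independent of one another. If the squares are disjoint, such an agent best responds in both with probability $1/(m_km'_k)$. If they meet, the two scores of each common available action have the same correlation, which lies in $[0,\rho]$. Pad both score vectors with unused coordinates and apply (T2). The probability is then at most $(m_km'_k)^{-(1+\theta)/2}$. These bounds give the required factors in (6).

For the special agents, put $t(m)^2=2\max\{0,\log(m/\log^3n)\}$. Given the rewards on $Q$, the competing actions of agent $k$ have independent standard Gaussian scores. If $t(m_k)>0$, then by (1) they all lie below $t(m_k)$ with probability at most $e^{-\log^2n}$.

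Thus, outside an event of probability $n^{-9}$, every action played by a special agent has squared score at least $t(m_k)^2$ on $E_\alpha$, and at least $t(m'_k)^2$ on $E_{\alpha'}$. We turn this into a lower bound for the squared norm of $r^k$ on $Q\cup Q'$.

- For disjoint squares, all these scores use disjoint coordinates, so their lower bounds add.
- For intersecting squares, an unshared action contributes $t(m_k)^2$ or $t(m'_k)^2$. A shared action contributes at least $\frac12(t(m_k)^2+t(m'_k)^2)$. When $k\ne k_0$, inequality (2) improves $\frac12$ to $\frac{1+\theta}2$.

These norm events are independent across agents. Applying (1) and $e^{-t(m)^2/2}\le\log^3n/m$ proves (6).

**Step 5: summation.** Declare two candidates neighbors if some line meets both squares. Non-neighbors depend on disjoint sets of independent variables, so (T3) applies.

The lines meeting a square contain at most $n^{1-\delta+o(1)}$ points. By (5),
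$$\sum_{\alpha\sim\alpha'}q(\alpha)q(\alpha')\le n^{8\epsilon-\delta+o(1)}.$$
This controls the first sum in (T3), and the disjoint pairs in the second.

If two squares share exactly one point, (4) gives $\Gamma\le n^{1+3\epsilon-\theta\delta}$. If they share an edge of agent $k$, there is an additional factor $\sqrt{m_km'_k}$. By (5) and Cauchy–Schwarz,
$$\sum_u\Big(\sum_{\alpha:\,u\in Q}q(\alpha)\Big)^2+\sum_f\Big(\sum_{\alpha:\,f\subset Q}q(\alpha)\sqrt{m_k}\Big)^2\le5n^{-1+8\epsilon}.$$
Intersecting pairs therefore contribute at most $n^{11\epsilon-\theta\delta+o(1)}$.

There are at most $n^2$ squares, so the terms $n^{-9}$ total at most $n^{-5}$. Every term in (T3) is now at most $n^{-c}$ for some $c>0$. ∎

## D Proof for Proposition 2

**Lemma 2** *For large $n$ and $m\ge\sqrt n$, with probability at least $1-e^{-cL}$, the hull of $m$ independent standard Gaussian points in the plane has at least $cL$ vertex-disjoint sides with central normals.*

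**Proof.** Let $K=\lfloor\omega L/16\rfloor$, and let $R$ be the $(K+1)$st largest norm. Given $R$, the $K$ outer points have independent unit exponential excesses $\xi=(\|X\|^2-R^2)/2$. Their angles are uniform and independent of each other and of the norms.

Each of the $m$ points has norm at least $L/2$ with probability $n^{-1/8}$. Chernoff bounds give $R\ge L/2$ and $\sum\xi\le2K$, except with probability $e^{-cL}$.

An outer point has projection above $R$ only on an arc of directions of length at most $2\sqrt{2\xi}/R$. These arcs have total length at most $4K/R\le\omega/2$.

Reveal the angles in decreasing order of norm. With conditional probability at least $\omega/(4\pi)$, a point's angle is central and avoids all earlier arcs. That point is then the unique maximizer in its own direction. Another Chernoff bound gives $\Omega(L)$ such points, except with probability $e^{-cL}$. They lie along a path of sides with central normals. Take alternate sides of this path. ∎

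**Notation.** Here and in Appendix E, call the actions $a$ of agent 1 *columns*, and the joint actions $y$ of the others *rows*. Put
$$C(y)=\{a:(a,y)\in S\},\qquad S_a=\{y:(a,y)\in S\}.$$

Relabel so that an edge of agent $j\ne1$ is wide for agent 1. A *pair* $e=\{y,y'\}$ consists of two rows differing only in coordinate $j$. Write $C(e)=C(y)\cap C(y')$. Let $e^*$ maximize $|C(e)|$, so that $m^*=|C(e^*)|\ge n^{1-\eta}$.

Let $\mathcal E$ contain the pairs with $|C(e)|\ge n^{1-5\eta}$. At most $n^{5\eta}$ rows have that many columns, so $|\mathcal E|\le n^{10\eta}$.

**Step 1: total success probability.** Take distinct $a,a'\in C(e)$, and let $Q=\{a,a'\}\times e$. Suppose $a,a'$ span a side with central normal for agent 1. Let $p(e,a,a')$ be the conditional probability that $Q$ supports an equilibrium.

Agent $j$'s hull has a side with positive normal whenever its two coordinatewise maxima occur at different points. This has probability at least $1/2$. By symmetry,
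$$p(e,a,a')\ge\frac12\binom{d_j(Q)}2^{-1}\prod_{k\ne1,j}\frac1{d_k(Q)}.$$
Regard an unordered choice of two actions of $j$ as one coordinate. The right side is then half the weight of $e$ among the pairs contained in $S_a\cap S_{a'}$. Lemma 1(a) gives $\sum_ep(e,a,a')\ge1/2$ for all distinct $a,a'\in C(e^*)$.

Choose such $a,a'$ uniformly. They share a row with fewer than $n^{1-3\eta}$ columns with probability at most $n^{2-3\eta}/(m^*)^2\le n^{-\eta}$. The other rows form at most $n^{6\eta}$ pairs. The probability of sharing one of these pairs outside $\mathcal E$ is at most $n^{6\eta}n^{-8\eta}$.

So at least half of the choices of $a,a'$ share only pairs in $\mathcal E$. Let $p_e$ be the average of $p(e,a,a')$ over distinct columns of $C(e)$. Since $|C(e)|\le m^*$,
$$\sum_{e\in\mathcal E}p_e\ge\tfrac14.\tag{7}$$

**Step 2: one pair.** Set $t^2=2(1-10\eta)\log n$. For $e\in\mathcal E$, let $G_e$ be the event that some square $\{a,a'\}\times e$ supports an equilibrium in which $j$'s mixture is central and agent 1's score is at least $t$.

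Write $m=|C(e)|$, and let $\Phi$ be the Gaussian distribution function. Some side of agent 1's hull has score below $t$ with probability at most $m^2\Phi(t)^{m-2}\le e^{-n^\eta}$.

Condition on the unlabelled set of $m$ points. By Lemma 2, except with probability $e^{-cL}$, we can select $M=\lfloor cL\rfloor$ vertex-disjoint central sides of score at least $t$. Set $M=0$ on the exceptional event.

The endpoints receive uniformly random distinct column labels. Given the labels, the $M$ squares succeed independently, since the other agents' rewards involve disjoint columns. Sampling the $M$ label pairs independently changes their law by $O(L^2/m)$ in total variation. Since $p_e\le1$, Jensen's inequality gives $\mathbb E(1-p_e)^M\le(\mathbb Ee^{-M})^{p_e}$. Hence
$$\Pr(G_e^c)\le e^{-cLp_e}+O(L^2/m).\tag{8}$$

**Step 3: different pairs are nearly independent.** Call $a\in C(e)$ *high for $e$* if its score reaches $t$ against some central mixture on $e$. Let $Z_{a,e}$ record all agents' rewards in column $a$ when it is high, and otherwise let it be a symbol $*$. The event $G_e$ is determined by $(Z_{a,e})_a$. Different columns are independent.

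A column is high for $e$ with probability at most $e^{-t^2/2}$. By (1) and (2), it is high for two given pairs with probability at most $n^{-(1+\theta)(1-10\eta)+o(1)}$.

For any variables $Z,Z'$, the total variation distance between their joint law and the product of their laws is at most
$$2\Pr(Z\ne *,\,Z'\ne *)+2\Pr(Z\ne *)\Pr(Z'\ne *).$$
To see this, replace a test function $0\le h\le1$ by $h(z,z')-h(z,*)-h(*,z')+h(*,*)$. The difference of expectations is unchanged. The new function is bounded by two and vanishes when either argument is $*$.

Apply this bound successively within each column, treating a tuple of stars as $*$. Making all the $Z_{a,e}$ independent changes their joint law by at most
$$n^{1+20\eta-(1+\theta)(1-10\eta)+o(1)}\le n^{-10\eta}.$$
Together with (7) and (8), this yields
$$\Pr(\text{no }G_e\text{ occurs})\le e^{-cL/4}+O(L^2n^{15\eta-1})+n^{-10\eta}.$$
This is at most $e^{-c'L}$ for large $n$. ∎

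## E Proof for Proposition 3

Let the long line belong to agent 1, so some row $y^*$ has $|C(y^*)|\ge n^{1-\delta}$. Write $w_a,W_a$ for the weights of $S_a$. Then
$$\mu=\sum_a\sum_{y\in S_a}\frac{w_a(y)}{|C(y)|}.\tag{9}$$
Call a row *short* if it has fewer than $n^{1-20\delta}$ columns, and *long* if it has at least $n^{1-2\delta}$.

**Step 1: exceptional columns.** Call $a$ *exceptional* if any of the following holds.

1. $S_a$ contains two adjacent rows that are not short. No edge is wide, so at most $n^{40\delta}n^{1-\eta}=n^{1-40\delta}$ columns do this.
2. $|S_a|>n^{3\delta}$. At most $n^{1-3\delta}$ columns do this.
3. The short rows have total $w_a$-weight above $n^{-16\delta}$. By (9), at most $\mu n^{1-4\delta}$ columns do this.

There are at most $3n^{1-3\delta}$ exceptional columns.

**Step 2: other columns containing a short row have large weight.** Fix such a column $a$. Let $T$ be its short rows, and put $I=S_a\setminus T$, $s=|S_a|$ and $\tau=|T|/s$. Lemma 1(b) gives $2^{-|I|}\le n^{-16\delta}$, so $s\ge16\delta\log n$.

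Every point of $T$ has $W_a\ge16\delta\log n$. By Lemma 1(a),
$$\tau\le\frac{\log s}{16\delta\log n}\le\frac3{16}.$$
No two points of $I$ are adjacent. Hence every line of size at least two contains at least as many points of $T$ as of $I$. It follows that $\sum_IW_a\le\sum_TW_a$, and so $\sum_IW_a\le\frac12s\log s$. Jensen's inequality gives
$$\mu(S_a)\ge(1-\tau)s^{1-1/(2(1-\tau))}\ge\tfrac12s^{1/2-\tau}.$$
If $s\ge L^4$, this is at least $\frac12L^{5/4}$. Otherwise $\tau\log s=o(1)$, and it is at least $\frac14\sqrt s$. In both cases,
$$\mu(S_a)\ge\sqrt\delta\,L=6c_0L.\tag{10}$$

**Step 3: there are few long rows.** Call a long row *free* if it is isolated in $S_a$ for at least a third of its columns. Each free row contributes at least $1/3$ to (9), so there are at most $3c_0L$ of them.

Suppose some long row is not free, and choose such a row $y$ with the most columns. It is isolated in every nonexceptional column of $C(y)$ that has no short row. Thus at least half of its columns satisfy (10).

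Rows with more columns than $y$ are free, so their total weight in any column is at most $3c_0L$. Equation (9) now gives
$$\mu\ge\tfrac12(6c_0L-3c_0L)>c_0L,$$
a contradiction. All long rows are therefore free, and there are at most $3c_0L\le L$ of them.

**Step 4: the long line contains an equilibrium.** By Lemma 1(b), a column containing a row that is not long contributes at least $2^{-L}/n^{1-2\delta}$ to (9). There are at most $L2^Ln^{1-2\delta}$ such columns. In every other column of $C(y^*)$, the row $y^*$ is isolated unless the column is exceptional.

Agent 1's best column against $y^*$ is uniform on $C(y^*)$. With probability at least
$$1-L2^Ln^{-\delta}-3n^{-2\delta}\ge1-n^{-\delta/2},$$
the row $y^*$ is isolated in that column. Agent 1 is then best responding and no other agent has a safe deviation, so this joint action is a pure safe equilibrium. ∎
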